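# EIGENVALUE LAWS AND CONVERGENCE FACTORS FOR DISCRETE ALGEBRAIC RICCATI EQUATIONS WITH A LARGE RANDOM STATE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, for large $n$, the spectrum of the solution of the discrete algebraic Riccati equation whose state matrix has independent centered entries of variance $g^2/n$, either Gaussian or of size $O(n^{-1/2})$. The two weight matrices are arbitrary deterministic positive semidefinite matrices with bounded norms and traces of order $n$. They may be singular, and the state matrix may be unstable. We show that the equation is governed by a recursion in two real variables. Its bounded orbits give the eigenvalue distribution of the solution, the extreme eigenvalues, and the normalized partial sums and products. If the rescaled entries also have bounded densities, the contracting multiplier at its fixed point equals, up to a vanishing error, the squared spectral radius of the optimal closed loop and the convergence factor of the fixed-point iteration. For $g>1$, a well-conditioned state weight and a small fixed proportion of well-conditioned inputs, we find every eigenvalue explicitly, up to a factor polynomial in the inverse of that proportion.

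*Mathematics subject classification:* 15A24, 15A18, 60B20, 46L54, 65F45.

*Key words:* Discrete algebraic Riccati equation, Eigenvalue distribution, Fixed-point iteration, Convergence factor, Free probability.

## 1. Introduction

We study the *discrete algebraic Riccati equation* (**DARE**)

$$X=A^TXA-A^TXB(I+B^TXB)^{-1}B^TXA+Q,\tag{1.1}$$

where $A\in\mathbf R^{n\times n}$, $B\in\mathbf R^{n\times m}$ and $Q\succeq0$. With $R=BB^T$ and the notation $\Psi(S,T)=S(I+TS)^{-1}$, it reads

$$X=Q+A^T\Psi(X,R)A.\tag{1.2}$$

For stabilizable and detectable data there is exactly one solution $X\succeq0$, and the closed-loop matrix $F=(I+RX)^{-1}A$ has spectral radius $\rho(F)<1$; see [17]. The matrix $X$ is the optimal cost of a linear-quadratic regulator and, by duality, the error covariance of a stationary Kalman filter. It is the limit of the fixed-point iteration

$$X_0=Q,\qquad X_{k+1}=Q+A^T\Psi(X_k,R)A,\qquad k=0,1,2,\cdots.\tag{1.3}$$

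Much work has gone into predicting the eigenvalues of $X$ without solving (1.2); see [9, 11, 14] and the survey [16]. Dai and Bai [7] bounded their partial sums and products for singular $Q$ and $R$, with upper bounds that require $\|A\|<1$. Extending Komaroff [15], they also showed for $Q\succ0$ that the R-convergence factor of (1.3) is at most $\rho(F)^2$. Two difficulties remain. Bounds valid for all data must allow for the least favorable alignment of $A$, $Q$ and $R$, so the upper and lower ones can be far apart. And the factor $\rho(F)^2$ involves the unknown $X$.

For a typical large system one may hope for asymptotic equalities instead. Random matrix methods have been applied to Lyapunov and Riccati recursions whose coefficients are drawn afresh at every step [12, 21], so that each iterate is independent of the next coefficient. In (1.3) the same $A$ is used at every step. The closest result we know in that setting is due to Zavatone-Veth [23]. He used a symmetry of the circular element to derive a functional equation for the limiting spectrum in the linear case $R=0$, $Q=I$, with $A$ Gaussian and stable. Feng [10] studied such Lyapunov spectra near the stability threshold. We know of no corresponding result for the nonlinear equation or for its closed loop.

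Here $A$ has independent centered entries of variance $g^2/n$, Gaussian or of size $O(n^{-1/2})$. The matrices $Q$ and $R$ are deterministic, with bounded norms and traces of order $n$, and they need not commute or be invertible. Any fixed $g>0$ is allowed, whereas $\|A\|<1$ corresponds to $g<1/2$. We prove three main results.

First, the eigenvalue distribution and the extreme eigenvalues of $X$ are given asymptotically by the scalar recursion (3.2).

Second, the linearization of that recursion yields an explicit number $\theta$ with $\rho(F)^2\le\theta+o(1)$. Equality holds when the rescaled entries have bounded densities, in particular in the Gaussian case. The speed of (1.3) is then known from $g$, $Q$ and $R$ alone.

Third, suppose that $g>1$, that $Q$ and $B^TB$ are bounded above and below, and that $m/n$ is small and fixed. Then, for all $i$,

$$\log\lambda_i(X)=\frac nm\int_{i/n}^1\log^+\big(g^2(1-s)\big)\,ds+O\Big(\log\frac nm\Big).$$

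Section 2 compares $A$ with an operator model, using [1, 2, 6], and bounds $X$ independently of $n$. Section 3 treats the eigenvalues and Section 4 the convergence factor. Section 5 contains the explicit cases, and Section 6 some concluding remarks.

## 2. Dimension-Free Bounds for the Solution

We write $\mathbf M_n$ for the complex $n\times n$ matrices, $E_{ij}$ for the matrix units, $\langle S\rangle=\operatorname{tr}(S)/n$, and $\|\cdot\|$ for the operator norm. Scalars are identified with multiples of the identity. Eigenvalues of Hermitian matrices are listed in nonincreasing order, $\operatorname{sp}$ is the spectrum, and $d_H$ is the Hausdorff distance. We put $\sigma_{\min}(S)=\|S^{-1}\|^{-1}$, with the value $0$ if $S$ is not invertible.

For positive semidefinite operators, $\Psi(S,T)$ lies between $0$ and $S$, is nondecreasing in $S$ and nonincreasing in $T$, and equals $(S^{-1}+T)^{-1}$ if $S$ is invertible.

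**Assumption A.** A number $L\ge1$ is fixed. The real matrices $Q,R\succeq0$ and the number $g$ are deterministic, and

$$\|Q\|,\|R\|\le L,\qquad\langle Q\rangle,\langle R\rangle\ge1/L,\qquad1/L\le g\le L.$$

Moreover $A=gW$, where the real variables $\sqrt n\,W_{ij}$ are independent with mean zero and variance one. They are either all Gaussian or all bounded in modulus by $L$.

Assumption A is in force throughout. Positive constants $c,C$ depend only on $L$ and on parameters declared to be fixed. An event holds *with overwhelming probability* (w.o.p.) if, for every $N$, its probability is at least $1-n^{-N}$ once $n$ exceeds a threshold depending only on $N$ and the same parameters. Polynomially many such events may be intersected.

We next describe the operator model; see [19, 20, 22] for the standard facts used. Let $l_{ij},l'_{ij}$ be the creation operators of $2n^2$ orthonormal vectors on a full Fock space with vacuum $\Omega$. Put

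$$\ell_1=n^{-1/2}\sum E_{ij}\otimes l_{ij},\qquad\ell_2=n^{-1/2}\sum E_{ji}\otimes l'_{ij},\qquad\hat W=\ell_1+\ell_2^*,\qquad\hat A=g\hat W.$$

Then

$$\ell_i^*S\ell_j=\delta_{ij}\langle S\rangle,\qquad S\in\mathbf M_n.\tag{2.1}$$

Let $\mathcal E$ be the compression to $\mathbf C^n\otimes\Omega$, applied blockwise to block operators, and let $\tau=\langle\mathcal E(\cdot)\rangle$. On the von Neumann algebra generated by $\mathbf M_n$ and $\hat W$, the state $\tau$ is a faithful trace and $\mathcal E$ is the conditional expectation onto $\mathbf M_n$. The element $\hat W$ is standard circular, has norm $2$, and is $*$-free from $\mathbf M_n$. A hat always means that $W,W^T$ have been replaced by $\hat W,\hat W^*$.

The first lemma combines [2, Theorem 2.2], [1, Theorem 2.8], and the spectrum and resolvent universality theorems of [6].

**Lemma 2.1.** ([1, 2, 6]) *Let $H=H_0+\sum\xi_iH_i$, with deterministic Hermitian $H_i$ of order $N\ge2$ and independent real $\xi_i$ of mean zero and variance one. Put $r=0$ if all $\xi_i$ are Gaussian, and otherwise assume $\|\xi_iH_i\|\le r$. Let $H_{\rm free}=H_0\otimes1+\sum H_i\otimes s_i$, where the $s_i$ are free standard semicircular elements, and let*

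$$\sigma^2=\Big\|\sum_{i\ge1}H_i^2\Big\|,\qquad\nu^2=\sup_{\operatorname{tr}S^*S\le1}\sum_{i\ge1}|\operatorname{tr}H_iS|^2.$$

*There is a universal $C$ such that, for $t>0$, with probability at least $1-(N+1)e^{-t}$,*

$$d_H(\operatorname{sp}H,\operatorname{sp}H_{\rm free})\le C\big((\sigma\nu)^{1/2}(\log N)^{3/4}+\nu t^{1/2}+(r\sigma^2t^2)^{1/3}+rt\big).$$

*For $\operatorname{Im}\zeta=\eta>0$, with $\mathcal E$ the conditional expectation onto $\mathbf M_N$,*

$$\|\mathbb E(\zeta-H)^{-1}-\mathcal E(\zeta-H_{\rm free})^{-1}\|\le\sigma^2\nu^2\eta^{-5}+C(r\sigma^2+r^3\log N)\eta^{-4}.$$

For real $W$, the operator $H_{\rm free}$ differs slightly from our model. We bridge the difference by perturbing the spectral parameter, a device from [13].

**Lemma 2.2.** *Let $Z=Z_0+\beta_1\otimes W+\beta_2\otimes W^T$, with deterministic $Z_0\in\mathbf M_d\otimes\mathbf M_n$ and $\beta_1,\beta_2\in\mathbf M_d$. Suppose that $d$ and the norms of these coefficients have a fixed bound. Then*

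(i) *w.o.p., $\|W\|\le3$ and $|\sigma_{\min}(Z)-\sigma_{\min}(\hat Z)|\le n^{-1/10}$;*

(ii) *if $\|\hat Z^{-1}\|\le n^{1/50}$ and $p,q$ are deterministic unit vectors, then w.o.p. $|p^*(Z^{-1}-\mathcal E\hat Z^{-1})q|\le n^{-1/25}$.*

*Proof.* The Hermitian matrix $H=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}$ has the form $H_0+\beta\otimes W+\beta^*\otimes W^T$, and $\sigma_{\min}(Z)=\operatorname{dist}(0,\operatorname{sp}H)$. Its parameters in Lemma 2.1 satisfy $\sigma\le C$ and $\nu,r\le Cn^{-1/2}$.

Both $h_1=\hat H$ and $h_2=H_{\rm free}$ are matrix-valued semicircular elements with mean $H_0$. Their covariance maps satisfy

$$(\mathcal S_2-\mathcal S_1)(S)=n^{-1}\big((\beta\otimes I)S'(\beta\otimes I)+(\beta^*\otimes I)S'(\beta^*\otimes I)\big),$$

where $S'$ arises from $S$ by transposing each $n\times n$ block. Hence $\|\mathcal S_2-\mathcal S_1\|\le\kappa^2$ with $\kappa=Cn^{-1/2}$. For a matrix $Y$ with $\|Y^{-1}\|$ small, $G_i(Y)=\mathcal E(Y-h_i)^{-1}$ is the unique small solution of $(Y-H_0-\mathcal S_i(G))G=I$; see [19, Chapter 9].

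Let $\mathcal O=\{\zeta:\operatorname{dist}(\zeta,\operatorname{sp}h_1)>2\kappa\}$. For $\zeta\in\mathcal O$, the map $\Delta\mapsto(\mathcal S_2-\mathcal S_1)(G_1(\zeta-\Delta))$ is a strict contraction of the ball $\|\Delta\|\le\kappa$. Its fixed point $\Delta(\zeta)$ is analytic in $\zeta$. For large $|\zeta|$, the matrix $G_1(\zeta-\Delta(\zeta))$ solves the equation that characterizes $G_2(\zeta)$. By continuation along vertical rays, the two agree on $\mathcal O\setminus\mathbf R$.

Thus $G_2$ extends analytically to $\mathcal O$. By Stieltjes inversion and faithfulness, $\operatorname{sp}h_2$ misses $\mathcal O$. Since $h_1$ and $h_2$ can be interchanged, we obtain

$$d_H(\operatorname{sp}h_1,\operatorname{sp}h_2)\le2\kappa,\qquad\|G_1(i\eta)-G_2(i\eta)\|\le2\kappa\eta^{-2}\quad(\eta>2\kappa).$$

Lemma 2.1 with $t=n^{1/20}$ now gives $d_H(\operatorname{sp}H,\operatorname{sp}\hat H)\le n^{-1/10}$ w.o.p. This proves (i), the norm bound coming from $Z=W$.

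For (ii), put $\eta=n^{-1/12}$ and $G=(i\eta-H)^{-1}$. The preceding estimates give $\|\mathbb EG-G_1(i\eta)\|\le Cn^{-1/6}$. We claim that $|p^*(G-\mathbb EG)q|\le n^{-1/6}$ w.o.p., for unit vectors $p,q$ of the doubled dimension. In the Gaussian case this holds because $p^*Gq$ is $Cn^{-1/2}\eta^{-2}$-Lipschitz in the variables $\sqrt nW_{ij}$.

In the bounded case, let $p_i,q_i$ be the norms of the components of $G^*p,Gq$ in $\mathbf C^{2d}\otimes e_i$. By two applications of the resolvent identity, a change of $W_{ij}$ changes $p^*Gq$ by at most

$$Cn^{-1/2}(p_iq_j+p_jq_i)+Cn^{-1}\eta^{-1}(p_i+p_j)(q_i+q_j).$$

The squares of these quantities sum to at most $Cn^{-1}\eta^{-6}=Cn^{-1/2}$. By [5, Theorem 6.7], such a pointwise bound gives sub-Gaussian tails with that variance parameter, and the claim follows.

Finally, by (i), replacing $i\eta$ by $0$ changes both resolvents by at most $C\eta n^{1/25}=o(n^{-1/25})$. As $Z^{-1}$ is a block of $H^{-1}$, this proves (ii). □

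**Lemma 2.3.** *Fix $\epsilon>0$ and a self-adjoint noncommutative polynomial $Y$ in $A,A^T,Q,R^{1/2}$. For deterministic unit vectors $p,q$, w.o.p.*

$$d_H(\operatorname{sp}Y,\operatorname{sp}\hat Y)\le\epsilon,\qquad|p^*(Y-\mathcal E\hat Y)q|\le\epsilon,\qquad|\langle Y\rangle-\tau(\hat Y)|\le\epsilon.$$

*Proof.* A monomial $y_1\cdots y_j$ is a corner of the inverse of the block bidiagonal matrix with diagonal $I$ and superdiagonal $-y_1,\cdots,-y_j$. Taking direct sums gives $Y=\alpha^TZ^{-1}\alpha'$, where $\alpha,\alpha'$ have scalar blocks and $Z$ is as in Lemma 2.2. Both $\hat Z^{-1}$ and, for $\|W\|\le3$, $Z^{-1}$ have norm at most $C$. The second assertion follows from Lemma 2.2(ii), and the third by averaging diagonal entries.

For bounded real $\lambda$, block elimination shows that $\sigma_{\min}$ of $\begin{pmatrix}\lambda&\alpha^T\\\alpha'&Z\end{pmatrix}$ is within a constant factor of $\min\{1,\operatorname{dist}(\lambda,\operatorname{sp}Y)\}$. The same holds with hats. Lemma 2.2(i), applied on a sufficiently fine finite grid of $\lambda$, gives the first assertion. □

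The next lemma shows that the system is observable and controllable in a bounded number of steps.

**Lemma 2.4.** *There is an integer $J\le C$ such that, w.o.p.,*

$$\|A\|\le3g,\qquad\sum_{j=0}^{J-1}(A^*)^jQA^j\succeq c,\qquad\sum_{j=0}^{J-1}A^jR(A^*)^j\succeq c.\tag{2.2}$$

*The same inequalities hold for $\hat A$, for every $n$.*

*Proof.* By symmetry we treat only the sum containing $Q$. Suppose first that $W$ is Gaussian. At least $n/(2L^2)$ eigenvalues of $Q$ are at least $1/(2L)$. In the span of their eigenvectors choose orthogonal subspaces $V_0,V_1$ of dimensions $4d$ and $d$, where $d=\lfloor n/(10L^2)\rfloor$.

Given $V_0,\cdots,V_j$, let $\Pi_i$ be the projector onto $V_i$ and $U_j=(V_0+\cdots+V_j)^\perp$. If $\dim U_j\ge2d$, let $V_{j+1}\subset U_j$ be the row space of $\Pi_jA|_{U_j}$. The spaces $V_0,\cdots,V_j$ depend only on $\Pi_1A,\cdots,\Pi_{j-1}A$. Conditionally on these, $\Pi_jA|_{U_j}$ is a $d\times\dim U_j$ Gaussian matrix. With probability at least $1-e^{-cn}$, its $d$ singular values all exceed $c$; see [8]. Then, for every $x$,

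$$\|\Pi_{j+1}x\|\le C\|\Pi_jAx\|+C\sum_{i\le j}\|\Pi_ix\|.$$

After at most $n/d\le C$ steps we have $\dim U_j<2d$. The unused block $\Pi_0A|_{U_j}$ is conditionally Gaussian with $4d$ rows, so it is likewise bounded below by $c$. It controls the component of $x$ in $U_j$ in the same way. Induction gives $\|x\|\le C\sum_{j<J}\|Q^{1/2}A^jx\|$, as required.

Lemma 2.3 transfers the bound to $\hat A$ for large $n$, and then from $\hat A$ to matrices with bounded entries. Replacing $Q,R$ by $Q\otimes I,R\otimes I$ changes neither $L$ nor the joint distribution of $\hat A,Q,R$. Hence the bound for $\hat A$ holds for all $n$. □

**Theorem 2.1.** *Whenever* (2.2) *holds, and hence w.o.p., the DARE* (1.2) *has a unique solution $X\succeq0$, the matrix $F$ is stable, and*

$$c\preceq X\preceq C,\qquad0\preceq X-X_k\preceq Ce^{-ck}.\tag{2.3}$$

*The operator iterates $\hat X_k$ converge in norm to a solution $\hat X$ of $\hat X=Q+\hat A^*\Psi(\hat X,R)\hat A$, and the same bounds hold for them.*

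*Proof.* The following classical argument works in any Hilbert space. By dynamic programming,

$$x_0^*X_kx_0=\min\Big\{\sum_{t\le k}x_t^*Qx_t+\sum_{t<k}\|y_t\|^2:\ x_{t+1}=Ax_t+R^{1/2}y_t\Big\}.$$

Thus $X_k$ increases with $k$. By (2.2), any $x_0$ can be steered to zero in $J$ steps at cost $C\|x_0\|^2$, so $X_k\preceq C$. Also by (2.2), any $J$ consecutive steps starting at $x_t$ cost at least $c\|x_t\|^2$. Hence $X_k\succeq c$ for $k\ge J$.

Along an optimal trajectory, the remaining cost $\omega_t=x_t^*X_{k-t}x_t$ is nonincreasing and satisfies $\omega_t-\omega_{t+J}\ge c\omega_t$ for $t+J\le k$. Therefore $\|x_{k-J}\|^2\le Ce^{-ck}\|x_0\|^2$. Following this trajectory until time $k-J$ and then steering to zero shows that $X_{k'}\preceq X_k+Ce^{-ck}$ for all $k'$. This proves convergence and (2.3). For matrices, uniqueness and stability follow from controllability and observability [17]. □

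## 3. The Eigenvalues of the Solution

For $u,v\ge0$, put $K=Q+v$, $P=R+u$ and $D=(I+KP)^{-1}$, and define

$$\begin{gathered}f_1(u,v)=g^2\langle\Psi(K,P)\rangle,\qquad f_2(u,v)=g^2\langle\Psi(P,K)\rangle,\\a_1=g^2\langle\Psi(K,P)^2\rangle,\qquad a_2=g^2\langle\Psi(P,K)^2\rangle,\qquad b=g^2\langle D^TD\rangle.\end{gathered}\tag{3.1}$$

The scalar recursion that replaces the DARE is

$$v_t=f_1(u_t,v_{t+1}),\qquad u_{t+1}=f_2(u_t,v_{t+1}),\qquad t=0,1,2,\cdots.\tag{3.2}$$

**Lemma 3.1.** *We have $\partial_vf_1=\partial_uf_2=b$, $\partial_uf_1=-a_1$ and $\partial_vf_2=-a_2$. If $u,v$ have a fixed upper bound, the five quantities in* (3.1) *lie in $[c,C]$, and*

$$bv+a_1u\le(1-c)f_1,\qquad bu+a_2v\le(1-c)f_2.\tag{3.3}$$

*Proof.* Write $\Psi=\Psi(K,P)=DK=KD^T$. Direct calculation gives

$$d\Psi=D\,dK\,D^T-\Psi\,dP\,\Psi,\qquad\Psi=DKD^T+\Psi P\Psi.$$

The first identity gives the derivatives of $f_1$. Both $D=I-\Psi P$ and $D^{-1}$ are bounded, so the second gives

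$$f_1-bv-a_1u=g^2\langle DQD^T+\Psi R\Psi\rangle\ge c.$$

Also $f_1\le C$ and $f_1^2/g^2\le a_1\le C$. The assertions about $f_2$ and $a_2$ follow by interchanging $K$ and $P$. □

Although $\hat X$ depends on $\hat A$, the next lemma shows that $\hat X-Q$ is distributed as if a fresh copy of $\hat A$ had been used in the last step. For the Lyapunov equation, a closure of this kind is the key point of [23].

**Lemma 3.2.** *For $u\ge0$ let $\Lambda(u)=g^2\tau(\Psi(\hat X,R+u))$. Then $\hat X-Q$ is free from $\mathbf M_n$ and has mean $\Lambda(0)$. For every matrix $T\succeq0$,*

$$\mathcal E(\hat X+T)^{-1}=\big(Q+T+\Lambda(u)\big)^{-1},\qquad\text{where }u=g^2\tau\big((\hat X+T)^{-1}\big).\tag{3.4}$$

*Proof.* Only joint distributions are involved. Since a circular element is $R$-diagonal, we may take $\hat W=Uw$, where $U$ is a Haar unitary, $w$ is circular, and $U,w,\mathbf M_n$ are $*$-free [20, Lecture 15].

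Let $\mathcal N_0$ be the von Neumann algebra generated by $w$ and $\mathbf M_n$. The algebras $\mathcal N_j=U^{-j}\mathcal N_0U^j$, $j\ge0$, are free, because the nonzero powers of $U$ are centered. Let $\mathcal N$ be the algebra they generate. Then $U^*\mathcal NU$ is generated by the $\mathcal N_j$ with $j\ge1$. It is therefore contained in $\mathcal N$ and free from $\mathcal N_0$.

By induction every $\hat X_k$ belongs to $\mathcal N$, and so does $y=\Psi(\hat X,R)$. Hence $U^*yU$, $w$ and $\mathbf M_n$ are $*$-free. It follows that

$$\hat X-Q=g^2w^*(U^*yU)w$$

is free from $\mathbf M_n$. It is a compound free Poisson element with free cumulants $g^{2j}\tau(y^j)$; see [20, Lecture 12]. Since $\Lambda(u)=g^2\tau(y(1+uy)^{-1})$, its $R$-transform is $\omega\mapsto\Lambda(-g^2\omega)$.

We now use the subordination formula [3, 19]. If $x=x^*$ is free from $\mathbf M_n$ with $R$-transform $\mathcal R$, and $S\in\mathbf M_n$ is Hermitian, then for large $|\zeta|$,

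$$\mathcal E(\zeta-S-x)^{-1}=\Big(\zeta-S-\mathcal R\big(\tau((\zeta-S-x)^{-1})\big)\Big)^{-1}.$$

Taking $\zeta=-s$ gives (3.4) with $T+s$ in place of $T$, for large $s$. Both sides are real analytic on $s\ge0$, so the identity holds at $s=0$. □

**Theorem 3.1.** *Under Assumption* A *the following statements hold.*

(i) *For each $u_0\ge0$, the recursion* (3.2) *has exactly one bounded nonnegative solution, and $v_t=\Lambda(u_t)$ for all $t$. In particular, $\Lambda$ is the map $u_0\mapsto v_0$. Repeated substitution into the right-hand sides of* (3.2), *with $u_0$ held fixed and all other unknowns initially equal to $1$, converges to this solution geometrically and uniformly in $t$.*

(ii) *The sequences $u_t,v_t$ are monotone. They converge to the unique nonnegative constant solution $(u_\star,v_\star)$, and $c\le u_\star,v_\star\le C$.*

(iii) *For each $s>0$, the equation $u=g^2\langle(Q+s+\Lambda(u))^{-1}\rangle$ has a unique positive root $u(s)$. The distribution $\mu$ of $\hat X$ is the unique probability measure on $[0,\infty)$ with*

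$$\int\frac{d\mu(\lambda)}{\lambda+s}=\frac{u(s)}{g^2},\qquad s>0.\tag{3.5}$$

*Proof.* Starting from $u_0$, define $u_{t+1}=g^2\tau(\Psi(R+u_t,\hat X))$ and $v_t=\Lambda(u_t)$. If $P=R+u_t$ is invertible, (3.4) with $T=P^{-1}$ gives

$$\mathcal E\Psi(P,\hat X)=\Psi(P,Q+v_{t+1}).$$

The identity $\Psi(S,P)=P^{-1}-P^{-1}\Psi(P,S)P^{-1}$ then gives $\mathcal E\Psi(\hat X,P)=\Psi(Q+v_{t+1},P)$. Both formulas extend to $u_t=0$ by continuity. Taking traces yields (3.2).

By (2.3), $v_t\le g^2\|\hat X\|\le C$ and $u_{t+1}\le g^2\|\hat X^{-1}\|\le C$. The map $u_t\mapsto u_{t+1}$ is nondecreasing and $\Lambda$ is decreasing. So both sequences are monotone and converge to a constant solution, which is bounded below by Lemma 3.1.

Use $(\log v_t)_{t\ge0}$ and $(\log u_t)_{t\ge1}$ as coordinates in $\ell^\infty$. By Lemma 3.1, every bounded nonnegative solution belongs to this space. By (3.3), on each ball centered at our solution, the Jacobian of the substitution map has absolute row sums bounded by a constant less than one. The map is thus a strict contraction of each such ball, which proves (i). The same argument in two variables proves uniqueness in (ii).

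By (3.4), $g^2\tau((\hat X+s)^{-1})$ is a root of the equation in (iii). That equation can be written as

$$1=g^2\big\langle\big(u(Q+s)+u\Lambda(u)\big)^{-1}\big\rangle.$$

Since $u\Lambda(u)$ increases with $u$, the positive root is unique. Finally, a measure on $[0,\infty)$ is determined by its Stieltjes transform. □

Let $\gamma(t)=\inf\{\lambda:\mu((\lambda,\infty))\le t\}$, $0<t<1$, be the nonincreasing quantile function of $\mu$. We can now state the eigenvalue law.

**Theorem 3.2.** *Let Assumption* A *hold and fix $\epsilon>0$. Then, w.o.p., the solution $X$ of the DARE* (1.2) *satisfies*

$$d_H(\operatorname{sp}X,\operatorname{supp}\mu)\le\epsilon,\qquad\int_0^1|\lambda_{\lceil nt\rceil}(X)-\gamma(t)|\,dt\le\epsilon.\tag{3.6}$$

*Moreover, for deterministic unit vectors $p,q$, w.o.p. $|p^*(X-Q-\Lambda(0))q|\le\epsilon$.*

*Proof.* We have

$$\Psi(S,R)=S-SR^{1/2}(I+R^{1/2}SR^{1/2})^{-1}R^{1/2}S.$$

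Given $\epsilon'>0$, truncate (1.3) by means of (2.3). In each remaining step, replace the inverse above by a sufficiently accurate polynomial approximation of $(1+t)^{-1}$ on $[-1/2,C]$. This yields a self-adjoint polynomial $Y$, depending only on $\epsilon'$ and $L$, such that $\|\hat X-\hat Y\|\le\epsilon'$ and, whenever (2.2) holds, $\|X-Y\|\le\epsilon'$.

Now $\operatorname{sp}\hat X=\operatorname{supp}\mu$, and $\mathcal E\hat X=Q+\Lambda(0)$ by Lemma 3.2. So Lemma 2.3 gives the first and the last assertion.

Applied to the powers of $Y$, the same lemma shows that any fixed number of moments of the eigenvalue distribution of $X$ are, w.o.p., arbitrarily close to those of $\mu$. Both measures live on $[c,C]$. Hence their Wasserstein distance, which is the integral in (3.6), is arbitrarily small. □

For the quantities estimated in [7], this gives asymptotic equalities.

**Corollary 3.1.** *Let Assumption* A *hold and fix $\epsilon>0$. W.o.p., $\lambda_1(X)$ and $\lambda_n(X)$ are within $\epsilon$ of the endpoints of $\operatorname{supp}\mu$, and $\operatorname{tr}(X)/n$ is within $\epsilon$ of $\langle Q\rangle+\Lambda(0)$. Moreover, for all $k=1,\cdots,n$,*

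$$\Big|\frac1n\sum_{i=1}^k\lambda_i(X)-\int_0^{k/n}\gamma\Big|\le\epsilon,\qquad\Big|\frac1n\log\prod_{i=1}^k\lambda_i(X)-\int_0^{k/n}\log\gamma\Big|\le\epsilon.$$

## 4. The Convergence Factor of the Fixed-Point Iteration

In this section $K,P,D,a_1,a_2,b$ are evaluated at $(u_\star,v_\star)$. By (3.3), the positive matrix $\begin{pmatrix}b&a_1\\a_2&b\end{pmatrix}$ maps $(v_\star,u_\star)^T$ to at most $1-c$ times itself. Hence $b+\sqrt{a_1a_2}\le1-c$, and we may define $\theta\in(0,1)$ by

$$\theta+\frac1\theta=\frac{1+b^2-a_1a_2}{b}.\tag{4.1}$$

The right-hand side lies between $2+c$ and $b+1/b$, so $c\le b<\theta\le1-c$.

Equation (4.1) is equivalent to $(1-b\theta)(1-b/\theta)=a_1a_2$. By Lemma 3.1, this says that the linearization of (3.2) at $(u_\star,v_\star)$ has a nonzero solution proportional to $\theta^t$. We shall show that the same number governs the matrix iteration.

We begin with a two-sided form of the error estimate in [7].

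**Lemma 4.1.** *If* (2.2) *holds, then $c\|F^{k+1}\|^2\le\|X-X_k\|\le C\|F^{k+1}\|^2$ for all $k\ge0$. In particular, $\sum_k\|F^k\|^2\le C$, and the R-convergence factor of* (1.3) *equals $\rho(F)^2$.*

*Proof.* Put $X_{-1}=0$ and $\Delta_k=X-X_k$. Subtracting (1.3) from (1.2), as in the proof of [7, Theorem 3.1], gives

$$\Delta_{k+1}=A^T(I+X_kR)^{-1}\Delta_kF=F^T\big(\Delta_k+\Delta_k\Psi(R,X_k)\Delta_k\big)F.$$

Thus $F^T\Delta_kF\preceq\Delta_{k+1}\preceq(1+L\|\Delta_k\|)F^T\Delta_kF$. Iterate from $\Delta_{-1}=X$ and use (2.3), which bounds $\sum_k\|\Delta_k\|$. □

To remove $X$ from the eigenvalue problem for $F$, we use

$$H(z)=\begin{pmatrix}R&A-z\\A^T-z^{-1}&-Q\end{pmatrix},\qquad G(z)=H(z)^{-1}.$$

This is a form of the usual symplectic pencil. From $X-Q=A^TXF$ one checks that

$$\begin{pmatrix}I&0\\-A^T\Psi(X,R)&I\end{pmatrix}H(z)\begin{pmatrix}I&-zX\\0&I\end{pmatrix}=\begin{pmatrix}R&(I+RX)(F-z)\\F^T-z^{-1}&0\end{pmatrix}.\tag{4.2}$$

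Let $\int\cdot\,d\omega$ denote the average over the unit circle, and put

$$\Gamma_k=\int z^kG_{12}(z)\,d\omega,\qquad k\in\mathbf Z.$$

Let $\delta_0=-\frac12\log\theta$. For $0<\delta\le\delta_0$, define the annulus $\mathcal A_\delta=\{z:|\log|z||\le\delta_0-\delta\}$, whose inner radius is $\sqrt\theta\,e^\delta$.

The operator $\hat H(z)$ can be inverted explicitly. Factorizations through creation operators, like the one below, were used by Lehner [18] to compute norms of free operators.

**Lemma 4.2.** *We have $\|\hat G(z)\|\le C\delta^{-2}$ on $\mathcal A_\delta$. Moreover,*

$$\tau\big((\hat\Gamma_k+\hat\Gamma_{-k})^*(\hat\Gamma_k+\hat\Gamma_{-k})\big)\ge\theta^k/g^2,\qquad k\ge1.$$

*Proof.* Put

$$M(z)=\begin{pmatrix}P&-z\\-z^{-1}&-K\end{pmatrix}^{-1}=\begin{pmatrix}\Psi(K,P)&-zD\\-z^{-1}D^T&-\Psi(P,K)\end{pmatrix},\qquad\mathcal L=g\begin{pmatrix}0&\ell_1\\\ell_2&0\end{pmatrix}.$$

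By (2.1), $\mathcal L^*S\mathcal L=g^2\operatorname{diag}(\langle S_{22}\rangle,\langle S_{11}\rangle)$ for $S\in\mathbf M_{2n}$. In particular $\mathcal L^*M\mathcal L=\operatorname{diag}(-u_\star,v_\star)$, whence

$$\hat H(z)=M^{-1}+\mathcal L+\mathcal L^*+\mathcal L^*M\mathcal L=(I+\mathcal L^*M)M^{-1}(I+M\mathcal L).\tag{4.3}$$

The same rule gives, for $\beta\in\mathbf C^2$ and $j\ge0$,

$$\big((M(z')\mathcal L)^j\big)^*\operatorname{diag}(\beta)\,(M(z)\mathcal L)^j=\operatorname{diag}\big(\Theta(\overline{z'}z)^j\beta\big),\qquad\Theta(\xi)=\begin{pmatrix}b\xi&a_2\\a_1&b/\xi\end{pmatrix}.\tag{4.4}$$

By (4.1), $\det(I-\Theta(\xi))=(b/\theta)(1-\theta\xi)(1-\theta/\xi)$.

For real $s$, a diagonal similarity of bounded condition number makes $\Theta(e^s)$ symmetric. Its spectral radius

$$b\cosh s+\sqrt{b^2\sinh^2s+a_1a_2}$$

is even, convex and unbounded in $s$, and is at most $1-c$ at $s=0$. By the determinant formula, it equals $1$ at $s=\pm2\delta_0$. By convexity it is at most $1-c\delta$ for $|s|\le2(\delta_0-\delta)$.

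Taking $z'=z$ in (4.4), we get $\|(M\mathcal L)^j\|^2\le C(1-c\delta)^j$ on $\mathcal A_\delta$, and so $\|(I+M\mathcal L)^{-1}\|\le C/\delta$. Since $M(z)^*=M(1/\bar z)$, the same bound holds for $(I+\mathcal L^*M)^{-1}$. The first assertion follows from (4.3), together with the norm-convergent expansion

$$\hat G(z)=\sum_{j,j'\ge0}(-M\mathcal L)^jM(-\mathcal L^*M)^{j'}.$$

On the vacuum subspace, the terms with $j'\ge1$ vanish, and terms with different $j$ have orthogonal ranges. Let $|z|=|z'|=1$ and $\xi=\overline{z'}z$. Using (4.4) with $\beta=(1,0)^T$, we find

$$g^2\tau\big(\hat G_{12}(z')^*\hat G_{12}(z)\big)=\sum_{j\ge1}\big(\Theta(\xi)^j\big)_{11}=\frac{\theta(1-b/\xi)}{b(1-\theta\xi)(1-\theta/\xi)}-1.$$

This depends only on $\xi$, so the $\hat\Gamma_k$ are mutually orthogonal with respect to $\tau$. For $k\ge1$, the coefficient of $\xi^k$ gives

$$g^2\tau(\hat\Gamma_{-k}^*\hat\Gamma_{-k})=\frac\theta b\cdot\frac{1-b\theta}{1-\theta^2}\,\theta^k\ge\theta^k,$$

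because $b<\theta$. □

The matrix $F$ is in general not normal, so estimates of norms alone do not show that it has an eigenvalue of modulus near $\sqrt\theta$. We obtain one by showing that $\operatorname{tr}F^k$ is unlikely to be small when $k$ is a small power of $n$. For matrices with independent entries, a related use of traces of powers appears in [4].

**Theorem 4.1.** *Let Assumption* A *hold, let $\theta$ be defined by* (4.1), *and put $\epsilon_n=n^{-1/300}$. Then, w.o.p.,*

(i) *$\rho(F)^2\le\theta+\epsilon_n$, and $\|X-X_k\|\le Ck^4(\theta+\epsilon_n)^k$ for all $k\ge1$;*

(ii) *$\|X-X_k\|\ge c\,\theta^k$ for $1\le k\le1/\epsilon_n$.*

*Suppose in addition that each $\sqrt nW_{ij}$ has a density bounded by $L$, as it does in the Gaussian case. Then, w.o.p.,*

(iii) *$|\rho(F)^2-\theta|\le\epsilon_n$, and $\|X-X_k\|\ge c(\theta-\epsilon_n)^k$ for all $k\ge1$.*

*Proof.* Let $\delta_n=n^{-1/250}$, and work on the event (2.2). Apply Lemma 2.2(i) to $H(z)$ on an $n^{-1}$-net of $\mathcal A_{\delta_n}$. Since $H(z)$ is Lipschitz in $z$ and $n^{-1/10}=o(\delta_n^2)$, Lemma 4.2 gives, w.o.p.,

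$$\|G(z)\|\le C\delta^{-2}\qquad\text{for }z\in\mathcal A_\delta,\quad\delta_n\le\delta\le\delta_0.\tag{4.5}$$

By (4.2), the same bound holds for $(F-z)^{-1}$. As $F$ is stable, $\rho(F)<\sqrt\theta\,e^{\delta_n}$. Cauchy's formula on the circle $|z|=\sqrt\theta\,e^\delta$, with $\delta=\max\{\delta_n,\delta_0/k\}$, gives

$$\|F^k\|\le Ck^2\big(\sqrt\theta\,e^{\delta_n}\big)^k.$$

Together with Lemma 4.1, this proves (i).

Next, for $z,z'\in\mathcal A_{\delta_n}$, the product $G_{12}(z')^*G_{12}(z)$ is a block of the inverse of

$$Z=\begin{pmatrix}H(z')^*&-\operatorname{diag}(I,0)\\0&H(z)\end{pmatrix}.$$

For large $n$ we have $\|\hat Z^{-1}\|\le C\delta_n^{-4}\le n^{1/50}$. Apply Lemma 2.2(ii) to the diagonal entries of this block, with $z,z'$ in the net, and use (4.5) between net points. W.o.p., uniformly in $z,z'\in\mathcal A_{\delta_n}$,

$$\big|\langle G_{12}(z')^*G_{12}(z)\rangle-\tau\big(\hat G_{12}(z')^*\hat G_{12}(z)\big)\big|\le Cn^{-1/25}.$$

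Let $1\le k\le1/\delta_n$. Move the contour defining $\Gamma_k$ to the inner boundary of $\mathcal A_{\delta_n}$, and that defining $\Gamma_{-k}$ to the outer boundary. Do the same with hats. On these contours the weights $z^{\pm k}$ have modulus at most $e\,\theta^{k/2}$. Lemma 4.2 therefore yields

$$\big\langle(\Gamma_k+\Gamma_{-k})^*(\Gamma_k+\Gamma_{-k})\big\rangle\ge(g^{-2}-Cn^{-1/25})\theta^k\ge c\,\theta^k.\tag{4.6}$$

On the other hand, (4.2) gives

$$G_{12}(z)=\big(I+zX(F-z)^{-1}\Psi(R,X)\big)(F^T-z^{-1})^{-1}.$$

Expanding both resolvents on $|z|=1$ and using $\sum_j\|F^j\|^2\le C$, we obtain $\|\Gamma_{\pm k}\|\le C\|F^{k-1}\|$. Now (ii) follows from (4.6) and Lemma 4.1.

For (iii), take $k=\lfloor1/\delta_n\rfloor$ and consider the real function

$$\varphi(A)=\theta^{-k/2}\int z^k\log|\det H(z)|\,d\omega.$$

It is smooth wherever $H$ is invertible on the unit circle. By (4.2), on that circle,

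$$\log|\det H(z)|=\log\det(I+RX)-\sum_{j\ge1}\frac{\operatorname{tr}F^j}{j}(z^j+z^{-j}).$$

Hence

$$\varphi(A)=-\theta^{-k/2}\operatorname{tr}(F^k)/k.\tag{4.7}$$

Write $\partial_{ij}=\partial/\partial A_{ij}$. Since $H(z)^T=H(1/z)$, we have $G_{21}(z)^T=G_{12}(1/z)$. Therefore

$$\partial_{ij}\varphi=\theta^{-k/2}(\Gamma_k+\Gamma_{-k})_{ij},\qquad\partial_{ij}^2\varphi=-\theta^{-k/2}\int z^k\operatorname{tr}\big((G\,\partial_{ij}H)^2\big)\,d\omega.$$

Let $\mathcal G$ be the set of matrices $A$ satisfying (2.2), (4.5) and (4.6). For large $n$, every $A\in\mathcal G$ has two properties. First, by (4.6), $|\partial_{ij}\varphi|\ge1/n$ for some $i,j$. Second, if an entry $A_{ij}$ is changed by at most $1/n$, then (4.5) persists with $2C$ in place of $C$. The matrix $\partial_{ij}H$ has rank two and norm one. Moving the contour to the inner boundary thus gives $|\partial_{ij}^2\varphi|\le C\delta_n^{-4}\le n$ throughout this change.

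Put $\eta=\exp(-\log^2n)$ and

$$\mathcal B_{ij}=\{A\in\mathcal G:\ |\partial_{ij}\varphi|\ge1/n,\ |\varphi|\le\eta\}.$$

Fix all entries except $A_{ij}$, and divide $[-3g,3g]$ into at most $Cn^2$ intervals of length at most $1/(2n^2)$. If one of them meets $\mathcal B_{ij}$, then $\varphi$ is monotone on it with slope at least $1/(2n)$ in modulus. So $\mathcal B_{ij}$ occupies length at most $4n\eta$ in that interval.

The density of $A_{ij}$ is at most $C\sqrt n$. Summing over the intervals and over $i,j$ gives

$$\mathbb P\big(A\in\mathcal G,\ |\varphi(A)|\le\eta\big)\le Cn^{11/2}\eta.$$

Thus $|\varphi(A)|>\eta$ w.o.p. By (4.7), $n\rho(F)^k\ge\eta\,\theta^{k/2}$, and so

$$\rho(F)^2\ge\theta\exp(-C\delta_n\log^2n)\ge\theta-\epsilon_n.$$

The last assertion follows from Lemma 4.1 and $\|F^k\|\ge\rho(F)^k$. □

**Corollary 4.1.** *Under the assumptions of Theorem* 4.1(iii), *the following holds w.o.p. for all tolerances $0<\epsilon<1/10$ simultaneously. The first $k$ with $\|X-X_k\|\le\epsilon$ is*

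$$\big(1+O(n^{-1/300})\big)\frac{\log\epsilon}{\log\theta}+O\Big(\log\log\frac1\epsilon\Big),$$

*with constants depending only on $L$.*

## 5. Explicit Cases

We first evaluate $\theta$ for scalar weights, and then find the whole spectrum when the inputs are few.

**Example 5.1.** Let $Q=qI$ and $R=rI$ with $q,r>0$, and put $\chi=1+(q+v_\star)(r+u_\star)$. The stationary equations give $q+v_\star=q\chi/(\chi-g^2)$ and $r+u_\star=r\chi/(\chi-g^2)$. Also $b=g^2/\chi^2$ and $a_1a_2=g^4(\chi-1)^2/\chi^4$. Hence

$$(\chi-1)\Big(1-\frac{g^2}\chi\Big)^2=qr,\qquad\theta+\frac1\theta=\frac{\chi^2}{g^2}-g^2+\frac{2g^2}\chi,$$

where $\chi$ is the unique root of the first equation that exceeds $\max\{1,g^2\}$.

For $g=1$ and $q=r=1/2$ we get $\chi=2$. For Gaussian $A$, the convergence factor of (1.3) therefore tends to $2-\sqrt3\approx0.268$. Evaluating (3.2) numerically with $u_0=0$ gives

$$(u_t,v_t)\approx(0,\,0.689),\ (0.328,\,0.551),\ (0.450,\,0.514),\ (0.486,\,0.504),\ \cdots,$$

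so $\operatorname{tr}(X)/n$ tends to approximately $1.189$. In this example the lower bound [7, (2.7b)], divided by $n$, tends to $0.9$. The upper bounds of [7] do not apply, since $\|A\|\to2$.

For $g>1$, define

$$\Phi(s)=\int_s^1\log^+\big(g^2(1-t)\big)\,dt,\qquad0\le s\le1.$$

In particular, $\Phi(0)=\log g^2-1+g^{-2}$.

**Theorem 5.1.** *Fix $g>1$ and $L\ge1$, and let $A=gW$ with $W$ as in Assumption* A. *Let $Q$ and $R$ be deterministic, with $L^{-1}\preceq Q\preceq L$, and let $R\succeq0$ have rank $m$ with its nonzero eigenvalues in $[L^{-1},L]$. There are $\alpha_0,C>0$, depending only on $g$ and $L$, with the following property. If $\alpha_1>0$ is fixed and $\alpha_1\le m/n\le\alpha_0$, then w.o.p.*

$$\Big|\log\lambda_i(X)-\frac nm\,\Phi\Big(\frac in\Big)\Big|\le C\log\frac nm,\qquad i=1,\cdots,n.$$

*Proof.* Put $\alpha=m/n$, and let $\Pi$ be the projector onto the range of $R$. Assumption A holds with a constant depending on $\alpha_1$. By (1.3), the solution $X(Q,R)$ is nondecreasing in $Q$ and nonincreasing in $R$, and $X(tQ,R/t)=tX(Q,R)$. Hence

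$$L^{-1}X(I,\Pi)\preceq X\preceq LX(I,\Pi).$$

We may thus assume that $Q=I$ and $R=\Pi$. In the rest of the proof, constants depend only on $g$, and $\alpha$ is small.

We first solve (3.2) approximately for $u_0=0$. By Theorem 3.1, $u_t$ is nondecreasing and $K_t=1+v_t$ is nonincreasing. Put $e_{-1}=0$ and

$$e_t=1-\big\langle\big(I+K_{t+1}(\Pi+u_t)\big)^{-1}\big\rangle.$$

The recursion becomes

$$v_t=g^2(1-e_t)K_{t+1},\qquad u_{t+1}=g^2e_t/K_{t+1}.\tag{5.1}$$

Write $e_t=\langle K_{t+1}(\Pi+u_t)(I+K_{t+1}(\Pi+u_t))^{-1}\rangle$ and separate the contributions of $u_t$ and $\Pi$. This gives

$$e_t=e_{t-1}\Big(1-\frac1{K_t}\Big)+\frac{\alpha}{1+u_t+1/K_{t+1}}.$$

Consequently,

$$\alpha-C/K_{t+1}\le e_t-e_{t-1}\le\alpha.\tag{5.2}$$

In particular $e_t\le\alpha(t+1)$. We use $K_j\ge g^2(1-\alpha(j+1))K_{j+1}$ for all $j\ge t$ with $\alpha(j+1)\le1-g^{-2}$. Comparing the resulting sum of logarithms with an integral, we obtain

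$$\log K_t\ge\alpha^{-1}\Phi(\alpha t)-C,\qquad0\le t\le1/\alpha.\tag{5.3}$$

Let $T$ be the first index with $K_T<\alpha^{-3}$, possibly infinite. By (5.3), $T\ge4$. For $t\le T-2$, (5.2) gives $e_t=\alpha(t+1)(1+O(\alpha^2))$. For the same $t$, the inequality $K_t\ge K_{t+1}$ and (5.1) give $g^2(1-e_t)\ge1-\alpha^3$. Hence $T$ is finite, $\alpha T\le1-c$, and for $0\le t\le T-2$,

$$e_t=\alpha(t+1)+O(\alpha^2),\qquad\log\frac{K_t}{K_{t+1}}=\log\big(g^2(1-\alpha(t+1))\big)+O(\alpha^2).$$

Also $K_{T-1}\le1+g^2K_T\le C\alpha^{-3}$. Summing, and using (5.3), we get

$$\log K_t=\alpha^{-1}\Phi(\alpha t)+O(\log\alpha^{-1}),\qquad0\le t\le T-1.\tag{5.4}$$

At $t=T-1$, both $\log K_t$ and $\alpha^{-1}\Phi(\alpha t)$ are $O(\log\alpha^{-1})$.

We now pass to the eigenvalues. For $1\le t\le T-1$, put $s_t=K_t(1/e_{t-1}-1)$. Then $\log s_t=\log K_t+O(\log\alpha^{-1})$ and $u_t=g^2/(1+s_t+\Lambda(u_t))$. By Theorem 3.1(iii),

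$$\int\frac{\lambda}{\lambda+s_t}\,d\mu(\lambda)=1-\frac{s_tu_t}{g^2}=e_{t-1}=\alpha t+O(\alpha^2).$$

By Theorem 3.2, w.o.p. the average $n^{-1}\sum_i\lambda_i(X)/(\lambda_i(X)+s_t)$ lies within $\alpha$ of $\alpha t$ for all these $t$. If $\lambda_i(X)\ge s_t/\alpha$, this average is at least $i/n-\alpha$. If $\lambda_i(X)\le\alpha s_t$, it is at most $i/n+\alpha$. Therefore

$$\lambda_i(X)<s_t/\alpha\quad\text{if }i>m(t+2),\qquad\lambda_i(X)>\alpha s_t\quad\text{if }i<m(t-2).$$

Since $\Phi$ is Lipschitz, (5.4) gives the required upper bound for $i>3m$, on taking $t=\min\{T-1,\lceil i/m\rceil-3\}$. For the lower bound take $t=\lfloor i/m\rfloor+3$. If this exceeds $T-1$, then $\alpha^{-1}\Phi(i/n)=O(\log\alpha^{-1})$, and $\lambda_i(X)\ge1$ suffices.

It remains to bound the first $3m$ eigenvalues from above. By Lemma 3.2, $\hat X$ is free from $\Pi$ and $\tau(\hat X)=K_0$. The spectral projection $p$ of $\hat X$ for $(4K_0/\alpha,\infty)$ has trace $\beta\le\alpha/4$. The known spectrum of a product of two free projections [22, Section 3.6] gives

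$$\|p(I-\Pi)\|\le\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le1-\tfrac12(\sqrt\alpha-\sqrt\beta)^2\le1-\alpha/8.$$

Any two projections satisfy $\|p+p'\|\le1+\|pp'\|$. Hence $(I-p)+\Pi\succeq\alpha/8$, and

$$\hat X^{-1}+\Pi\succeq\frac{\alpha}{4K_0}\big((I-p)+\Pi\big)\succeq\frac{\alpha^2}{32K_0}.$$

The equation for $\hat X$ now gives $\|\hat X\|\le1+128g^2K_0/\alpha^2$. By Theorem 3.2, $\lambda_1(X)\le CK_0/\alpha^2$ w.o.p., and (5.4) completes the proof. □

We remark that, under the circular law, $g^2(1-s)$ is the squared modulus of the eigenvalue of $A$ ranked $sn$ from the top. So the main term in Theorem 5.1 is the continuum form of $\frac2m\sum_{j\ge i}\log^+|\lambda_j(A)|$, with the eigenvalues of $A$ ordered by decreasing modulus. The $i$th eigenvalue of $X$ thus measures the instability per input that remains after the $i-1$ most unstable modes are discarded.

## 6. Concluding Remarks

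Under Assumption A, the recursion (3.2) determines the asymptotic spectrum of the solution of the DARE. If the rescaled entries have bounded densities, it also determines the spectral radius of the optimal closed loop and the R-convergence factor of the fixed-point iteration. Neither statement needs $\|A\|<1$, stability of $A$, or definiteness of $Q$ or $R$.

The results have several limits. Theorem 3.2 gives no rate in $n$, and we have not optimized the exponent $1/300$ in Theorem 4.1. For discrete entries, such as random signs, we prove the upper bound on $\rho(F)$ and the matching error estimate during the first $n^{1/300}$ steps, but not the lower bound on $\rho(F)$. The regime $m=o(n)$ is not covered. Finally, the proof of Lemma 3.2 uses the rotational symmetry of $\hat A$, so state matrices with a nonzero deterministic part require a different argument.

## References

[1] A.S. Bandeira, M.T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.*, 234 (2023), pp. 419-487.

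[2] A.S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

[3] P. Biane, Processes with free increments, *Math. Z.*, 227 (1998), pp. 143-174.

[4] C. Bordenave, D. Chafaï and D. García-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, *Probab. Theory Related Fields*, 182 (2022), pp. 1163-1181.

[5] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, Oxford, 2013.

[6] T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, *Geom. Funct. Anal.*, 34 (2024), pp. 1734-1838; arXiv:2201.05142.

[7] H. Dai and Z.-Z. Bai, On eigenvalue bounds and iteration methods for discrete algebraic Riccati equations, *J. Comput. Math.*, 29 (2011), pp. 341-366.

[8] K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317-366.

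[9] R. Davies, P. Shi and R. Wiltshire, New upper solution bounds of the discrete algebraic Riccati matrix equation, *J. Comput. Appl. Math.*, 213 (2008), pp. 307-315.

[10] P. Feng, Covariance spectra of random linear systems near instability, arXiv:2610.34920.

[11] J. Garloff, Bounds for the eigenvalues of the solution of the discrete Riccati and Lyapunov equations and the continuous Lyapunov equation, *Intern. J. Control*, 43 (1986), pp. 423-431.

[12] T. Gautié, J.-P. Bouchaud and P. Le Doussal, Matrix Kesten recursion, inverse-Wishart ensemble and fermions in a Morse potential, arXiv:2101.08082.

[13] U. Haagerup and S. Thorbjørnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group, *Ann. of Math.*, 162 (2005), pp. 711-775.

[14] N. Komaroff, Upper bounds for the solution of the discrete Riccati equation, *IEEE Trans. Automat. Control*, 37 (1992), pp. 1370-1372.

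[15] N. Komaroff, Iterative matrix bounds and computational solutions to the discrete algebraic Riccati equation, *IEEE Trans. Automat. Control*, 39 (1994), pp. 1676-1678.

[16] W.H. Kwon, Y.S. Moon and S.C. Ahn, Bounds in algebraic Riccati and Lyapunov equations: a survey and some new results, *Intern. J. Control*, 64 (1996), pp. 377-389.

[17] P. Lancaster and L. Rodman, Algebraic Riccati Equations, The Clarendon Press, Oxford, 1995.

[18] F. Lehner, Computing norms of free operators with matrix coefficients, *Amer. J. Math.*, 121 (1999), pp. 453-486.

[19] J.A. Mingo and R. Speicher, Free Probability and Random Matrices, Springer, New York, 2017.

[20] A. Nica and R. Speicher, Lectures on the Combinatorics of Free Probability, Cambridge University Press, Cambridge, 2006.

[21] A. Vakili and B. Hassibi, A Stieltjes transform approach for studying the steady-state behavior of random Lyapunov and Riccati recursions, in *Proc. 47th IEEE Conference on Decision and Control*, 2008.

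[22] D.V. Voiculescu, K.J. Dykema and A. Nica, Free Random Variables, American Mathematical Society, Providence, RI, 1992.

[23] J.A. Zavatone-Veth, Stationary covariance spectra of discrete-time non-normal random recurrent dynamics, arXiv:2606.31944.
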